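# Finsler Bridges on Sampled Graphs: A Sharp Degree Threshold for Gaussian Conditional Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finsler Flow Matching replaces the conditioned paths of a cell–cell Markov chain by Gaussian paths around Finsler geodesics. We determine when the conditioned paths have this form. We study directed Gaussian-mixture kernels on $N$ sampled cells, with a polynomially growing number $k$ of effective neighbours, and condition the chain on a macroscopic transition. The path follows a geodesic of an explicit Finsler metric. In dimension $d\ge2$, its fluctuations converge to an explicit Gaussian process when $k\gg N^{1/(2d+1)}$. For planar data with a density-adapted bandwidth, the condition $k\gg N^{1/5}$ is also necessary. At $k\asymp N^{1/5}$ the limit is a continuum directed polymer along the geodesic, and its marginals are almost surely non-Gaussian. Below this degree, any limit at the same scale has a frozen transverse coordinate.

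## 1 Introduction

Markov kernels on sampled cells are a standard way to record how cells change state [1]. Canova and Fleck [2] turn such a kernel into a continuous generative model, Finsler Flow Matching (FFM). They build a Randers metric from local moments and train on Gaussian paths centred on its geodesics. These paths stand in for the bridges of the kernel.

Their consistency theorem first passes from the graph to a diffusion and then sends the noise to zero. It therefore does not describe the bridges of the chain on the observed cells. They identify their Gaussian paths as an approximation, and they leave the effect of uncertainty in the graph open. The two issues are linked. A macroscopic transition takes many steps, and small sampling errors in the transition probabilities multiply along it.

We analyse the conditioned chain itself, for a fixed sample. Our contributions are:

- **The correct conditional path.** We identify the metric and the Gaussian fluctuations of the graph bridge. The covariance is computed from two matrix ODEs.
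- **A sharp threshold.** In the plane, with an adaptive bandwidth, this description holds if and only if $k/N^{1/5}\to\infty$.
- **The critical limit.** At the threshold, sampling noise survives as a white-noise potential. Its strength is explicit and proportional to the Finsler speed of the geodesic.

## 2 Preliminaries

**Transition Kernels:** Fix $d\ge2$. All coefficient functions are smooth and $\mathbb Z^d$-periodic. Let $\mathcal X\subset\mathbb R^d$ be the periodic lift of $N$ independent samples from a density $\rho>0$ on the torus. For a bandwidth $h$, set
$$k=Nh^d,\qquad \varphi_s=\mathcal N(\cdot\,;0,s^2I),\qquad \hat\rho_s(x)=k^{-1}\sum_{y\in\mathcal X}\varphi_s((y-x)/h).$$
Fix $\alpha\in\mathbb R$. Fix also finitely many weights $\pi_l(x)>0$ summing to one, vectors $b_l(x)$, and positive definite matrices $D_l(x)$. Define
$$q_{x,r}(z)=\sum_l\pi_l(x)\,\mathcal N\big(z;r^{-\alpha}b_l(x),r^{-2\alpha}D_l(x)\big),\qquad q_x=q_{x,\rho(x)}.$$
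The cell–cell kernel is
$$P(x,y)=\frac{q_{x,\hat\rho_1(x)}((y-x)/h)}{k\deg(x)},\qquad \deg(x)=k^{-1}\sum_{y\in\mathcal X}q_{x,\hat\rho_1(x)}((y-x)/h).$$
Each row is spread over order $k$ cells. The choice $\alpha=0$ is a fixed bandwidth, and $\alpha=1/d$ is the self-tuning choice that equalizes neighbour counts [3]. A single component gives a Gaussian local kernel with drift, as in [4].

**Finsler Geometry:** For $\lambda>0$, put
$$H(x,p)=\log\int e^{p\cdot z}q_x(z)\,dz,\qquad F_\lambda(x,v)=\max\{p\cdot v:H(x,p)\le\lambda^2/2\}.$$
Since $H(x,0)=0$ and $H$ is strongly convex in $p$, $F_\lambda$ is a Finsler metric. If $q_x=\mathcal N(b,D)$, then
$$F_\lambda(x,v)=\sqrt{v^\top D^{-1}v}\,\sqrt{b^\top D^{-1}b+\lambda^2}-v^\top D^{-1}b .$$
This is the FFM metric, with the centred covariance in place of the regularized raw second moment.

**Continuum Directed Polymer:** Let $\mathcal G$ be a law on paths, $V_t$ a real coordinate of the path, and $\beta$ a function on $[0,T]$. Let $\xi$ be white noise on $[0,T]\times\mathbb R$, and let $\xi_s$ be its spatial convolution with $\varphi_s$. The polymer measure [5] is
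$$M(dY)=\lim_{s\to0}\exp\Big(\int_0^T\beta_t\,\xi_s(t,V_t)\,dt-\tfrac12\|\varphi_s\|_2^2\int_0^T\beta_t^2\,dt\Big)\,\mathcal G(dY).\tag{1}$$
In our setting, existence of the limit and positivity of the total mass $M(1)$ are proved in the appendix.

## 3 Related Work

**Continuum limits of directed graphs.** Limits of directed walks and operators are proved in [6, 7], and for Finsler kernels in [8]. These results concern unconditioned dynamics and need $k\gg N^{2/(d+2)}$, up to logarithms. The graph Varadhan formula of [9] has logarithmic accuracy. Identifying a bridge law requires multiplicative accuracy for exponentially small weights.

**Small-noise bridges.** The geometric action of a general Hamiltonian is developed in [10]. Gaussian fluctuations of diffusion bridges around geodesics go back to Molchanov [11], and they are used for simulation-free training in [12]. These works involve no random graph.

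**Polymers and random environments.** Alberts, Khanin and Quastel [5] obtained the continuum polymer from weak lattice disorder. Related limits hold for walks in space-time random environments [13, 14]. Closest to our critical regime, Quastel, Ramírez and Virág [15] obtain the KPZ equation from an undirected Brownian polymer in planar white noise. Here the disorder is a nonlinear function of a point sample, the medium is inhomogeneous, and the walk interacts with its own past.

Our identification of the limit follows the Cameron–Martin viewpoint of [15, 16]. The argument below the threshold uses an undetectable perturbation of the environment, in the spirit of [17, 18].

## 4 Bridges of the Transition Graph

**Problem formulation.** Fix $x_0$, a time $T$, and a smooth periodic function $\psi$. Let $h=T/n$, and assume $N^c\le k\le N^{1-c}$ for some $c>0$. Fix $\tau>0$ with $2\tau^2I\preceq\rho^{-2\alpha}D_l$ for all $x$ and $l$.

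Choose the first cell $X_0=y$ with probability proportional to $\varphi_\tau((y-x_0)/h)$, and run $P$ for $n$ steps. The *bridge* $Q_N$ is this path law weighted by $e^{\psi(X_n)/h}$ and normalized. This is the form that a Schrödinger bridge takes given its starting point. If $\psi(x)=-|x-x_1|^2/2s^2$ in the relevant region, it amounts to observing the endpoint at $x_1$ with Gaussian error of size $s\sqrt h$.

**Assumption 1.** Let $H^*$ be the Legendre transform of $H$ in $p$.

1. Among paths from $x_0$, the functional $\psi(\gamma_T)-\int_0^TH^*(\gamma,\dot\gamma)\,dt$ has a unique maximizer $\gamma$, whose projection to the torus is injective. It solves $\dot\gamma=H_p$, $\dot p=-H_x$, $p_T=\nabla\psi(\gamma_T)$.
2. The conserved energy is positive: $H(\gamma_t,p_t)=\lambda^2/2>0$.
3. There are no focal points. That is, the following equation, with coefficients evaluated along $(\gamma,p)$, has a solution on $[0,T]$:
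$$\dot R+RH_{px}+H_{xp}R+RH_{pp}R+H_{xx}=0,\qquad R_T=\nabla^2\psi(\gamma_T).\tag2$$

By the method of characteristics, the assumption holds for small $T$ whenever $H(x_0,\nabla\psi(x_0))>0$. By Maupertuis' principle, $\gamma$ is an $F_\lambda$-geodesic. Convexity gives $F_\lambda(\gamma,\dot\gamma)=p\cdot\dot\gamma\ge\lambda^2/2$, so $\gamma$ is bi-Lipschitz.

Let $\mathcal Q_N$ be the law under $Q_N$ of the linear interpolation of
$$Y_{ih}=(X_i-\gamma_{ih})/\sqrt h .$$
It is a probability measure on $C([0,T];\mathbb R^d)$ that depends on the sample. Let $\mathcal G$ be the law of
$$dY_t=(H_{px}+H_{pp}R_t)Y_t\,dt+H_{pp}^{1/2}\,dW_t,\qquad Y_0=0.\tag3$$
When $d=2$, let $\nu_t$ be $\dot\gamma_t$ rotated by a right angle, and call $V_t=\nu_t\cdot Y_t$ the transverse coordinate. Finally, set
$$\theta_N=\frac1{k\sqrt h}=\Big(\frac N{k^{2d+1}}\Big)^{1/(2d)}.$$

> **Theorem 2.** Under Assumption 1, $Q_N(\max_i|X_i-\gamma_{ih}|>\delta)\to0$ in probability for every $\delta>0$. Moreover, there is a deterministic continuous curve $\eta$ such that the following holds whenever $\theta_N\to\theta\in[0,\infty]$. Write $\mathcal G_\theta$ for the translate of $\mathcal G$ by $\theta\eta$.
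>
> **(a) Gaussian regime.** If $\theta=0$, then $\mathcal Q_N\to\mathcal G$ in probability. If $\theta<\infty$ and either $d\ge3$ or $\alpha=0$, then $\mathcal Q_N\to\mathcal G_\theta$ in probability.
>
> **(b) Critical regime.** Let $d=2$, $\alpha\ne0$ and $0<\theta<\infty$. Then $\mathcal Q_N$ converges in law to $M/M(1)$, where $M$ is the polymer (1) over $\mathcal G_\theta$ with
> $$\beta_t=-\alpha\sqrt{\theta/\rho(\gamma_t)}\;F_\lambda(\gamma_t,\dot\gamma_t).$$
> For each $t\in(0,T]$, almost surely, $V_t$ is not Gaussian under this limit.
>
> **(c) Frozen regime.** Let $d=2$, $\alpha\neq0$ and $\theta=\infty$. Every subsequential limit in law of $\mathcal Q_N$ is almost surely a measure under which $V$ is a single path. This remains true if the centre $\gamma$ is replaced by deterministic curves $\gamma^N\to\gamma$ in $C^2$.
>
> In particular, for $d=2$ and $\alpha\ne0$, $\mathcal Q_N\to\mathcal G$ in probability **if and only if $k/N^{1/5}\to\infty$.**

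**Origin of the exponent.** In the plane, the bridge explores a tube of width $\sqrt h$, which holds about $N\sqrt h$ cells. Their density has relative fluctuations of order $(N\sqrt h)^{-1/2}$. An adaptive bandwidth passes these fluctuations on to the metric. Path weights are exponential in length divided by $h$, so their logarithms change by $h^{-1}(N\sqrt h)^{-1/2}=\sqrt{\theta_N}$.

**Conditional paths.** For $\theta=0$, the correct conditional path is $\mathcal N(\gamma_t,h\Sigma_t)$, where
$$\dot\Sigma=A\Sigma+\Sigma A^\top+H_{pp},\qquad A=H_{px}+H_{pp}R,\qquad\Sigma_0=0.$$
Its score and flow field are explicit once these ODEs are solved. Unlike the covariance used in FFM, $\Sigma_t$ depends on the kernel along the whole geodesic.

**KPZ equation.** In regime (b), the proof also shows that the normalizing constant of $Q_N$, divided by a deterministic factor, converges in law to $M(1)$. Suppose the coefficients are constant near $\gamma$ and $\psi$ is affine near $\gamma_T$. Then (1) is the Feynman–Kac formula of [19], and $\log M(1)$ has the one-point law of the KPZ equation with flat initial data.

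## 5 Discussion

At every polynomial degree, the graph bridge follows a Finsler geodesic. The FFM regularizer $\lambda$ is then determined by the energy of the conditioned path. Gaussian fluctuations require more neighbours. For adaptive planar kernels at the threshold, even a Gaussian fitted to the sample has the wrong marginals.

We treat Gaussian-mixture profiles and a terminal potential. Hard nearest-neighbour truncation and exactly pinned endpoints are not covered. Part (c) does not assert that a limit exists. For $d\ge3$ or $\alpha=0$, we make no claim about fluctuations when $\theta=\infty$.

## Appendix: Proofs

Write $\ell=\log N$ and $\langle z\rangle=1+|z|$. Abbreviate $\gamma_{ih},p_{ih},Y_{ih}$ to $\gamma_i,p_i,Y_i$. Constants $c,C$ do not depend on $N$. Both $A\prec B$ and $A=O_\prec(B)$ mean $|A|\le\ell^CB$. Powers of $\ell$ are negligible against any positive power of $k$ or $n$.

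We use Hoeffding's inequality in the following form. Consider a sum of $m$ centred terms, where the $i$th term is $\prec1$ and depends on independent variables with indices within distance $\prec1$ of $i$. The sum exceeds $a$ in absolute value with probability at most $2\exp(-a^2/m\ell^C)$.

### A.1 A hidden chain with continuous states

Let $\mu_u=k^{-1}\sum_{y\in\mathcal X}\delta_{(y-u)/h}$ and $\zeta_u=\mu_u-\rho(u+hw)\,dw$. Let $\|\zeta\|$ be the supremum of $|\zeta(B)|$ over axis-parallel boxes with sides at most one. Bernstein's inequality and a union bound over a grid of mesh $1/N$ show that
$$\Omega=\{\|\zeta_0\|\le\ell k^{-1/2}\}$$
has probability $1-O(e^{-c\ell^2})$. This also holds for a Poisson sample of intensity $N\rho$. Integration by parts gives
$$|\langle\zeta,f\rangle|\le C\|\zeta\|\sum_{\text{unit cubes }B}\|f\|_{C^d(B)}.\tag4$$
Hence, on $\Omega$, the functions $\hat\rho_1,\hat\rho_\tau,\deg$ all equal $\rho+o(1)$ uniformly.

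Factor $q_{x,r}=q^-_{x,r}*\varphi_\tau$ by subtracting $\tau^2I$ from each covariance. Start at $U_0=x_0$ and alternate two moves:

- Given $U_i=u$, choose $X_i=y$ with probability $\varphi_\tau((y-u)/h)/(k\hat\rho_\tau(u))$.
- Given $X_i=x$, put $U_{i+1}=x+hw$, where $w$ has density $q^-_{x,\hat\rho_1(x)}(w)\,\hat\rho_\tau(x+hw)/\deg(x)$.

Integrating out $U$ shows that $X$ is the original chain. Summing out $X$ shows that $U$ is Markov, and that its step $z=(U_{i+1}-U_i)/h$ has density
$$K(u,z)=\frac{\hat\rho_\tau(u+hz)}{\hat\rho_\tau(u)}\int\frac{\varphi_\tau(w)\,q^-_{u+hw,\hat\rho_1(u+hw)}(z-w)}{\deg(u+hw)}\,\mu_u(dw).\tag5$$
On $\Omega$,
$$ce^{-C|z|^2}\le K(u,z)\le Ce^{-c|z|^2}.\tag6$$

**Lemma 3 (Local expansion).** Let $\mathfrak B=[-\ell^2,\ell^2]^d$ and $|z|\le\ell$. There are functions $\Psi_{u,z}$ of $\zeta|_{\mathfrak B}$ with the following properties.

1. On $\Omega$, $\log(K(u,z)/q_u(z))=\Psi_{u,z}(\zeta_u)+O(e^{-c\ell^4})$.
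2. $\Psi_{u,z}$ is holomorphic and $\prec1$ on a ball $\|\zeta\|\le\ell^{-C}$. Both $\Psi_{u,z}(0)$ and its $u$-gradient are $\prec h$. Its Taylor terms are $\langle\zeta^{\otimes m},f_m\rangle$, with $f_m,\nabla_uf_m\prec1$ for $m\le4$.
3. On $\mathfrak B$, $f_1(w)=f(u,z,w)+O_\prec(h)$ and $f_2(w,w)=e(u,z,w)+O_\prec(h)$. Here $f,e$ do not depend on $N$ and have $L^1$ mass $O(e^{-c\ell^4})$ outside $\mathfrak B$. Together with two $u$-derivatives, they are bounded by $C\langle z\rangle^C\langle w\rangle^{-100d}$. Finally,
$$\rho(u)\int f(u,z,w)\,dw=a(u,z):=r\,\partial_r\log q_{u,r}(z)\big|_{r=\rho(u)}.\tag7$$

*Proof.* In (5), including inside $\hat\rho$ and $\deg$, replace $\zeta_u$ by its restriction to $\mathfrak B$. Restrict the outer integral to $\mathfrak B/2$. This changes $K$ by $O(e^{-c\ell^4})$, whereas $K\ge ce^{-C\ell^2}$. Let $\Psi$ be the logarithm of the result divided by $q_u(z)$. This gives (1).

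The probability density
$$m(w)=\varphi_\tau(w)\,q^-_{u,\rho(u)}(z-w)/q_u(z)$$
is a Gaussian mixture with covariances of order one and centres $O(\langle z\rangle)$. Divide (5) by $q_u(z)$ and factor out $m$. By (4), each remaining factor differs from its constant value at $h=0,\zeta=0$ by $O_\prec(h+\|\zeta\|)$ in $C^d(\mathfrak B/2)$. This also holds for small complex $\zeta$, because $q_{x,r}$ and $q^-_{x,r}$ are holomorphic in $r$.

Thus $e^\Psi=1+O_\prec(h+\|\zeta\|)$. Differentiating once or twice in $(u,h)$ introduces only powers of $\ell$. At $h=0,\zeta=0$, the function $\Psi$ and its $u$-gradient are truncation errors. The formula is a composition of integrals and analytic functions, so its Taylor terms are integral forms. Their kernels are their values at Dirac masses, which have norm one. Cauchy's estimates now give (2), and they bound the effect of setting $h=0$ by $O_\prec(h)$.

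Define $f,e$ from the untruncated formula at $h=0$. Differentiation gives
$$f(u,z,v)=\frac{m(v)+\varphi_\tau(v-z)-\varphi_\tau(v)-(m*q_u)(v)}{\rho(u)}+\int m(w)\,\partial_r\log q^-_{u,r}(z-w)\big|_{r=\rho(u)}\,\varphi_1(v-w)\,dw.$$
Integrating in $v$ proves (7). The function $e$, and the $u$-derivatives of $f$ and $e$, are likewise finite sums of products and convolutions of $m$ and Gaussian kernels, with factors of polynomial growth. This gives the decay bounds. ∎

In particular, on $\Omega$ and for $|z|\le\ell$,
$$\log(K(u,z)/q_u(z))\prec h+k^{-1/2}.\tag8$$

### A.2 Localization

Let $\hat Q$ be the law of $(U_0,\dots,U_n)$ weighted by $e^{\psi(U_n)/h}$ and normalized. For a path $u$, write $S_i=u_i/h$, $z_i=S_{i+1}-S_i$, and $y_i=u_i-\gamma_i$. Let $\mathcal A$ be the set of paths satisfying
$$\text{(i) }|z_i|\le\ell,\qquad\text{(ii) }|y_i|\le\delta_N,\qquad\text{(iii) }|S_i-S_j|\ge c_0|i-j|\ \text{ whenever }|i-j|\ge\ell^2.$$

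**Lemma 4.** For small $c_0$ and some deterministic $\delta_N\to0$ with $\delta_N\ge1/\ell$, we have $\hat Q(\mathcal A)\to1$ uniformly on $\Omega$. Moreover, $Q_N$ and $\hat Q$ can be coupled so that $\max_i|X_i-U_i|\le h\ell^2$ with probability tending to one.

*Proof.* Let $Z_m$ be the expectation of $e^{\psi(U_m)/h}$ for the hidden chain. By (6), $Z_{m+1}\le CZ_m$, and every multistep density of $S$ is at most $C$. Chaining through unit balls shows that the $r$-step density is at least $c^r$ at distances at most $r$.

Suppose that a given step has length in $(r-1,r]$. Replace it by $r$ steps with the same endpoints. The paths in question therefore have total weight at most
$$C^re^{-cr^2}Z_{n+r-1}\le C^{2r}e^{-cr^2}Z_n.$$
Summing over the step and over $r\ge\ell$ proves (i). The same argument applies to the chain with step density $q_u$.

That chain satisfies the path large deviation principle with good rate function $\int H^*$ [20, Theorem 6.3.3]. The theorem applies because $q_x$ is continuous in $x$, has full support, and has uniformly finite exponential moments. By uniqueness of $\gamma$, the bridge of this chain leaves a fixed $\delta$-tube with probability at most $e^{-c_\delta n}$. On (i), the weights of the two chains differ by $e^{o(n)}$, by (8). Letting $\delta$ decrease slowly proves (ii).

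Suppose that (ii) holds and $|S_{i+m}-S_i|<c_0m$. Since $\gamma$ is bi-Lipschitz, $mh\le C\delta_N$. Replace these $m$ steps by $r=\lceil c_0m\rceil$ steps, at a cost of $C^{r+1}$. Then append $m-r$ steps at the end of the path. Since $H(\gamma_T,\nabla\psi(\gamma_T))=\lambda^2/2$, there is a constant $C_1$ such that, for $u$ near $\gamma_T$,
$$\int_{|z|\le C_1}K(u,z)\,e^{(\psi(u+hz)-\psi(u))/h}\,dz\ge e^{\lambda^2/4}.$$
Appended steps of length at most $C_1$ stay near $\gamma_T$, because $mh\to0$. The paths in question thus have weight at most $C^{r+1}e^{-\lambda^2(m-r)/4}Z_n\le Ce^{-cm}Z_n$. Summing over $i$ and $m\ge\ell^2$ proves (iii).

Weighting the joint chain by $e^{\psi(X_n)/h}$ instead multiplies the weight of $U$ by $\exp(\tau^2|\nabla\psi(U_n)|^2/2)+o(1)$. This factor is bounded and is asymptotically constant on $\mathcal A$. Given $U\in\mathcal A$, each $X_i$ is farther than $h\ell^2$ from $U_i$ with probability $O(e^{-c\ell^4})$, by the Gaussian tails and (6). ∎

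This proves the first assertion of Theorem 2. From now on, $Y_i=y_i/\sqrt h$.

By Lemmas 3 and 4, up to $o(1)$ in total variation, $\hat Q$ depends only on the sample in a shrinking neighbourhood of $\gamma$. Since $d\ge2$, that neighbourhood has mass $o(1)$. On a set of mass $\epsilon$, the i.i.d. and Poisson samples are within $\epsilon$ in total variation. **We may therefore assume that the sample is Poisson.** Expectation over it is denoted by $\mathbb E$.

### A.3 The Gaussian reference

Under a law $\mathbf P$ with expectation $\mathbf E$, let the steps $z_i$ be independent with densities $q_{\gamma_i}(z)e^{p_i\cdot z-H(\gamma_i,p_i)}$. They have mean $\dot\gamma_i$ and covariance $H_{pp}$. Each is the sum of an $\mathcal N(0,\tau^2I)$ variable and an independent, uniformly subgaussian variable.

Hence $\mathbf P(\mathcal A)\to1$ and $\|Y\|_\infty$ is uniformly subgaussian. Also, $Y$ converges in law to $\mathcal W$, the law of $\int H_{pp}^{1/2}dW$. Since $q_{x,r}$ is a dilation of $q_{x,1}$ by $r^{-\alpha}$,
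$$\mathbf E\,a(\gamma_i,z_i)=\bar a_{ih},\qquad \bar a_t:=-\alpha\,p_t\cdot H_p=-\alpha F_\lambda(\gamma_t,\dot\gamma_t).\tag9$$

Sum $\sum p_i\cdot z_i$ by parts and use $\dot p=-H_x$. On $\mathcal A$, the measure $e^{\psi(u_n)/h}\prod q_{u_i}(z_i)\,dz_i$ becomes a constant times $(1+o(1))\,w_0\,d\mathbf P$, where
$$\log w_0=\frac{\psi(u_n)-\psi(\gamma_T)-p_T\cdot y_n}{h}+\sum_{i<n}l_i,\qquad l_i=\log\frac{q_{u_i}(z_i)}{q_{\gamma_i}(z_i)}-H_x\cdot y_i.$$

**Lemma 5.** For some $\epsilon_0>0$, $1_{\mathcal A}w_0$ is bounded in $L^{1+\epsilon_0}(\mathbf P)$. The law of $Y$ weighted by $1_{\mathcal A}w_0$ converges to a positive multiple of $\mathcal G$.

*Proof.* Put $\sigma_i=\nabla_x\log q_x(z_i)|_{x=\gamma_i}$. Differentiating $H$ gives
$$\mathbf E\sigma_i=H_x,\qquad\operatorname{Cov}(z_i,\sigma_i)=H_{px},\qquad\mathbf E\nabla_x^2\log q=H_{xx}-\operatorname{Cov}\sigma_i.$$
For small $c>0$, equation (2) remains solvable with right side $-cI$ and terminal value $\nabla^2\psi+cI$. Call this solution $\tilde R$. The increments of
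$$(1+\epsilon_0)\sum_{j<i}l_j+\frac{y_i^\top\tilde R_{ih}y_i}{2h}$$
are
$$(1+\epsilon_0)l_i+\tilde Ry_i\cdot(z_i-\dot\gamma_i)+\tfrac12y_i^\top\dot{\tilde R}y_i+O(h\langle z_i\rangle^2).$$
Since $|l_i|\le C|y_i|\langle z_i\rangle^2$, we may expand the logarithm of their conditional exponential moment for small $y_i$. The linear term vanishes. At $\epsilon_0=0$, the Hessian is the left side of (2) evaluated at $\tilde R$. For $|y_i|\le\delta_N$ and small $\epsilon_0$, this logarithm is therefore at most
$$(-c/2+C\epsilon_0+C|y_i|)|y_i|^2+Ch\le Ch.$$
Iterating and using the terminal value of $\tilde R$ proves the moment bound.

Let $\Xi_t=\sqrt h\sum_{i<t/h}(\sigma_i-H_x)$. The pair $(Y,\Xi)$ converges to a Gaussian martingale. By Taylor expansion, the law of large numbers, and convergence of stochastic integrals against $L^2$-bounded martingales [21], jointly with this pair,
$$\log w_0\Rightarrow\tfrac12Y_T^\top\nabla^2\psi\,Y_T+\int Y\cdot d\Xi+\tfrac12\int Y^\top(H_{xx}-\operatorname{Cov}\sigma)Y\,dt.\tag{10}$$
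Write $d\Xi=H_{xp}H_{pp}^{-1}dY+d\Xi^\perp$, with $\Xi^\perp$ independent of $Y$, and average over $\Xi^\perp$. By Girsanov's theorem, the resulting measure is the law of $dY=H_{px}Y\,dt+H_{pp}^{1/2}dW$ weighted by
$$\exp\Big(\tfrac12Y_T^\top\nabla^2\psi\,Y_T+\tfrac12\int Y^\top H_{xx}Y\,dt\Big).$$
Itô's formula for $Y^\top RY/2$, together with (2), identifies this as a multiple of $\mathcal G$. ∎

### A.4 Averaging over the sample

In Sections A.4–A.6 we assume $\theta<\infty$, so that $k\ge c\sqrt n$. For $u\in\mathcal A$, define
$$\chi_i=1\{\|\zeta_{u_i}|_{\mathfrak B}\|\le\ell k^{-1/2}\}\sum_{m=1}^4\langle\zeta_{u_i}^{\otimes m},f_m\rangle,\qquad\Gamma(u)=\sum_i\big(\Psi_{u_i,z_i}(0)+\chi_i\big).$$
On $\Omega$, $\Gamma$ differs from $\sum_i\log(K/q)$ by $O_\prec(nk^{-5/2})=o(1)$. Put $\mathcal U(u)=\log\mathbb Ee^{\Gamma(u)}$.

We need the following functions of one or two paths. A summand is set to zero if one of its indices exceeds $n-1$ or one of its displayed steps exceeds $\ell$.
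$$A_i(x)=\rho(x)\int\big(e+\tfrac12f^2\big)(x,z_i,w)\,dw+\rho(x)\sum_{1\le j\le\ell^3}\int f(x,z_i,w-S_i)\,f(x,z_{i+j},w-S_{i+j})\,dw,$$
$$I=\theta_N\sqrt h\sum_{i,j}\rho(\gamma_i)\int f(\gamma_i,z_i,w-S_i)\,f(\gamma_j,z_j',w-S_j')\,dw,$$
$$J=\sqrt h\sum_{i,j}\langle z_i\rangle^C\langle z'_j\rangle^C\langle S_i-S_j'\rangle^{-100d}.$$
Lemma 3 gives $|I|\le C\theta_NJ$, term by term.

**Lemma 6.** The following hold uniformly for $u,u'\in\mathcal A$.

1. $\mathcal U(u)=k^{-1}\sum A_i(u_i)+h\sum B_i(u_i)+o(1)$. Here $B_i(x)$ depends on $x$ and on $\prec1$ steps starting at $i$, and $B_i,\nabla B_i\prec1$.
2. $\log\mathbb Ee^{\Gamma(u)+\Gamma(u')}=\mathcal U(u)+\mathcal U(u')+I+o(1+J)$.
3. Suppose that the intensity is multiplied by $1+g_N$, where $|g_N|\le Ch$ and $|\nabla g_N|\le C\sqrt h$. Then $\mathcal U(u)$ increases by $\sum a(u_i,z_i)g_N(u_i)+o(1)$.

*Proof.* We use the following bound [22, Theorem 9.1.7]. If $n$ variables bounded by $b$ have a dependency graph with degrees less than $D$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}nD^{r-1}b^r$ in absolute value.

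Variables $\chi_i$ with disjoint cubes are independent. By (iii), $D\prec1$, both for one path and for two. Also $b\prec k^{-1/2}$. The cumulant series therefore converges, and its terms of order at least five sum to $O_\prec(nk^{-5/2})=o(1)$. In the first four cumulants, removing the indicators causes a superpolynomially small error.

Moments of $\zeta$ are sums over partitions of the integration variables, with no singleton blocks. A block of size $j$ identifies its variables and contributes $k^{1-j}\rho\,dw$. Thus each joint cumulant is a polynomial in $1/k$, and order $1/k$ arises only from a single pair. The terms of this order are
$$k^{-1}\int f_2(w,w)\rho\quad\text{in }\mathbb E\chi_i,\qquad k^{-1}\int f_1^{(i)}f_1^{(j)}\rho\quad\text{in }\operatorname{Cov}(\chi_i,\chi_j).$$
By Lemma 3, they contribute $k^{-1}\sum A_i(u_i)+O_\prec(nh/k)$.

All other terms are $\prec k^{-2}\le Ch$, and so are their derivatives under a common translation of the positions. They vanish unless their indices are connected in the dependency graph. Group them by smallest index and add $\Psi_{u_i,z_i}(0)$. This defines $hB_i$, which we set to zero if one of its steps exceeds $\ell$, and proves (1).

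For two paths, a nonzero mixed cumulant requires a pair with $|S_i-S_j'|\le C\ell^2$. There are $\prec J/\sqrt h$ such pairs, and each lies in $\prec1$ connected tuples. The mixed covariances give $I$, with an error $O(\delta_NJ)$ from replacing $u_i,u'_j$ by $\gamma_i,\gamma_j$ in the coefficients. The remaining mixed terms are $\prec(k^{-2}+h/k)J/\sqrt h=o(J)$. This proves (2).

In (3), singleton blocks are allowed and contribute $\rho g_N\,dw$. Other blocks change by a factor $1+O(h)$. The linear term of $\chi_i$ gains the mean $a(u_i,z_i)g_N(u_i)+O_\prec(h^{3/2})$, by (7). All other changes sum to $O_\prec(n(h^2+h/k))=o(1)$. ∎

**Lemma 7 (Self-interaction is a shift).** There are constants $c_N$ such that $w=1_{\mathcal A}w_0e^{\mathcal U-c_N}$ is bounded in $L^{1+\epsilon_1}(\mathbf P)$ for some $\epsilon_1>0$, and $\mathbf E[w\Phi(Y)]\to\mathcal G_\theta(\Phi)$ for bounded continuous $\Phi$. Here $\eta$ is continuous and does not depend on $\theta$.

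*Proof.* Put $G_N=\sqrt h\sum(A_i(\gamma_i)-\mathbf EA_i(\gamma_i))$. We have $|S_{i+j}-S_i|\ge cj$ except with probability $Ce^{-cj}$. Hence the lag-$j$ term of $A_i$ is $\prec1$ and has second moment at most $C\langle j\rangle^{-10}$.

Split the lag-$j$ sum into $j+1$ sums of independent terms. Apply Hölder's inequality with weights proportional to $\langle j\rangle^{-3}$, followed by Bernstein's bound. This gives $\mathbf Ee^{bG_N}\le e^{Cb^2}$ for each fixed $b$ and large $N$.

Subtract the constant $\mathbf E\sum(k^{-1}A_i+hB_i)(\gamma_i)$ from $\mathcal U$. Up to $o(1)$, what remains is
$$\theta_NG_N+k^{-1}\sum\big(A_i(u_i)-A_i(\gamma_i)\big)+h\sum\big(B_i(\gamma_i)-\mathbf EB_i(\gamma_i)\big)+O_\prec(\sqrt h\,\|Y\|_\infty).\tag{11}$$
The third term is subgaussian with variance parameter $\prec h$. The second is at most $\theta_N\|Y\|_\infty\,h\sum\sup|\nabla A_i|$ in absolute value. By Hoeffding's inequality, $h\sum\sup|\nabla A_i|\le C$ except with probability $e^{-n/\ell^C}$. That exception is harmless, since (11) is $\prec\sqrt n$ on $\mathcal A$. Thus every fixed exponential moment of (11) on $\mathcal A$ is bounded. Hölder's inequality and Lemma 5 give the required integrability.

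Truncate the lag, apply the central limit theorem for finitely dependent variables, and then remove the truncation in $L^2$. This shows that $(Y,\Xi,G_N)$ has a centred Gaussian limit $(Y,\Xi,G)$. The covariance of $G$ with $(Y_t,\Xi_t)$ has a continuous derivative in $t$. By Taylor expansion and the law of large numbers, the second term of (11) converges to $\theta\int c_1(t)\cdot Y_t\,dt$, with $c_1$ continuous and deterministic. The last two terms tend to zero.

Now average over the parts of $\Xi$ and $G$ that are independent of $Y$. Compared with (10), the extra factor is a constant times $e^{\theta\mathcal L(Y)}$, where
$$\mathcal L(Y)=\int c_2\cdot dY+\int c_3\cdot Y\,dt$$
for deterministic continuous $c_2,c_3$. Tilting the Gaussian law $\mathcal G$ by this factor translates it by $\theta\eta$, where $\eta_t=\operatorname{Cov}_{\mathcal G}(Y_t,\mathcal L)$. Absorb the total mass into $c_N$. ∎

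It follows that $d\mathcal G_\theta/d\mathcal W\in L^{1+\epsilon_1}(\mathcal W)$.

### A.5 The overlap of two paths

**Lemma 8.** Under $\mathbf P^{\otimes2}$, every fixed exponential moment of $J$ on $\mathcal A\times\mathcal A$ is bounded. If $d\ge3$, then $J\to0$ in probability.

If $d=2$, then under $\mathcal W^{\otimes2}$ the variables
$$L^s=\int_0^T\beta_t^2\,\varphi_s(V_t-V_t')\,dt$$
converge in $L^2$ as $s\to0$, with bounded exponential moments, to a limit $L$. There are bounded continuous functionals $L_\epsilon\to L$ in $L^2$ such that $I-L_\epsilon(Y,Y')\to0$ in probability as first $N\to\infty$ and then $\epsilon\to0$.

*Proof.* Call $u'\in\mathcal A$ *regular* if the average of $\langle z_j'\rangle^C$ is at most a large constant on every index interval of length at least $n^{0.7}$. Irregular paths in $\mathcal A$ have probability at most $e^{-n^{0.6}}$. Since $J\prec\sqrt n$ on $\mathcal A\times\mathcal A$, they can be discarded.

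Fix a regular $u'$. By (iii), for every $x$,
$$\sum_{j:\,|S_j'-x|\le r}\langle z'_j\rangle^C\le\begin{cases}\ell^Cr,&r\ge1,\\ Cr,&r\ge n^{0.7}.\end{cases}\tag{12}$$

*Exponential moments.* By the decomposition of the steps in A.3, the density of $S_{i+m}-S_i$ at $y$ is at most
$$Cm^{-d/2}\exp\big(-c\,|y-(\gamma_{i+m}-\gamma_i)/h|^2/m\big).$$
Since $\gamma$ is bi-Lipschitz, the terms with $m$ not comparable to $|y|$ sum to $O(e^{-c|y|})$. The others sum to $O(\langle y\rangle^{-(d-1)/2})$. Hence the sum over $1\le m\le m_0$ is at most $C\langle y\rangle^{-(d-1)/2}\langle y/m_0\rangle^{-2}$. Convolution with $\langle\cdot\rangle^{-100d}$ preserves this bound.

Write $J=\sum_iJ_i$ and $I=\sum_iI_i$, and let $\mathcal F_i=\sigma(u',z_0,\dots,z_{i-1})$. Summing the last bound with (12) gives, uniformly in $i_0$,
$$\mathbf E\Big[\sum_{i_0\le i<i_0+\epsilon n}J_i\,\Big|\,\mathcal F_{i_0}\Big]\le\kappa:=C\sqrt\epsilon+o(1).\tag{13}$$
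For $d\ge3$, the left side is $\prec\sqrt h$, so $J\to0$. In every dimension, $J_i\prec\sqrt h$.

Divide time into blocks of $\epsilon n$ steps, with block sums $J^{(b)}$ and $I^{(b)}$. Order the indices and condition successively, as in Khasminskii's lemma. This gives
$$\mathbf E\,(J^{(b)})^r\le r!\,(2\kappa)^{r-1}\,\mathbf EJ^{(b)},\tag{14}$$
also conditionally on the start of the block. Taking $\epsilon$ small and multiplying over the blocks bounds any given exponential moment.

*Identification for $d=2$.* Let $\tilde I^{(b)}$ be the conditional expectation of $I^{(b)}$ at the start of the preceding block. Drop the first block, whose contribution has absolute mean at most $C\kappa$. The differences $I^{(b)}-\tilde I^{(b)}$ are orthogonal for blocks at distance at least two. By (14), and by (13) with $\epsilon=1$,
$$\mathbf E\Big(\sum_b(I^{(b)}-\tilde I^{(b)})\Big)^2\le C\sum_b\mathbf E\,(J^{(b)})^2\le C\kappa.\tag{15}$$

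For $t=ih$, let $t^-=i_0h$ be the start of the preceding block, and let $C_t=\int_{t^-}^tH_{pp}$. The increment $Y_t-Y_{t^-}$ contains an independent Gaussian of covariance at least $c\epsilon I$. By the central limit theorem, its density is therefore uniformly $o(1)$-close to $\mathcal N(\cdot\,;0,C_t)$. It also has bounded gradient and uniformly Gaussian tails.

This density varies on the scale $\sqrt n$ in $S$, so in $\mathbf E[I_i\mid\mathcal F_{i_0}]$ each factor $f$ may be replaced by its integral (7). Put $j=i+r/\sqrt h$. Then
$$\frac{u_j'-\gamma_i}{\sqrt h}=Y_t'+r\dot\gamma_t+o(1).$$
The sum over $j$ is a Riemann sum in $r$, and its independent weights $a(\gamma_j,z_j')$ average to $\bar a_t$. With an error tending to zero in $L^1$ uniformly in $i$, we obtain
$$h^{-1}\mathbf E[I_i\mid\mathcal F_{i_0}]=\frac{\theta\bar a_t^2}{\rho(\gamma_t)}\int\mathcal N(Y_t'-Y_{t^-}+r\dot\gamma_t;0,C_t)\,dr+o(1).$$
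Since $|\nu_t|=|\dot\gamma_t|$, the integral is a marginal density in the coordinate $\nu_t$. By (9), $\sum_b\tilde I^{(b)}-L_\epsilon\to0$ in probability, where
$$L_\epsilon=\int_{\epsilon T}^T\beta_t^2\,\mathcal N\big(\nu_t\cdot(Y_t'-Y_{t^-});0,\nu_t^\top C_t\nu_t\big)\,dt.$$
Together with (15), this proves the approximation of $I$.

Finally, work under $\mathcal W^{\otimes2}$. Given $Y'$ and the past of $Y$ at time $t_0$, the integrand of $L^s$ has mean at most $C(t-t_0)^{-1/2}$. So (13)–(15) hold for $L^s$, uniformly in $s$. Its conditioned version is $L_\epsilon$ with $s^2$ added to the variance, which converges to $L_\epsilon$ as $s\to0$. Hence $L^s$ is Cauchy in $L^2$, and $L_\epsilon\to L$. ∎

### A.6 Proof of parts (a) and (b)

Define the random measure
$$M_N(\Phi)=\mathbf E\big[1_{\mathcal A}w_0\,e^{\Gamma-c_N}\Phi(Y)\big].$$
By Lemma 4, it suffices to find the limit of $M_N/M_N(1)$. Lemmas 6–8 and Hölder's inequality give
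$$\mathbb EM_N(\Phi)\to\mathcal G_\theta(\Phi),\qquad\mathbb EM_N(\Phi)^2\to\mathcal G_\theta^{\otimes2}\big[\Phi(Y)\Phi(Y')e^L\big].\tag{16}$$
Here $L=0$ if $\theta=0$, $d\ge3$, or $\alpha=0$. In these cases the variance tends to zero, which proves (a).

**The limit measure.** Now assume the hypotheses of (b). The mixed second moment of two approximations in (1), with parameters $s$ and $s'$, is the right side of (16) with $L^{\sqrt{s^2+s'^2}}$ in place of $L$. By Lemma 8, the approximations are Cauchy in $L^2$ when tested against $\Phi$. Their common mean is $\mathcal G_\theta$, so they are tight. Thus $M$ exists and $\mathbb EM^{\otimes2}=e^L\mathcal G_\theta^{\otimes2}$.

For $g\in C_c^\infty((0,T)\times\mathbb R)$, put
$$\Lambda_g=\int\beta_t\,g(t,V_t)\,dt,\qquad\mathcal E(g)=e^{\xi(g)-\|g\|_2^2/2}.$$
Passing to the limit in (1) gives
$$M^{\xi+g}=e^{\Lambda_g}M^\xi,\qquad\mathbb E[M(\Phi)\mathcal E(g)]=\mathcal G_\theta(\Phi e^{\Lambda_g}).\tag{17}$$
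The event $\{M(1)=0\}$ is therefore invariant under a dense space of Cameron–Martin shifts. By the Gaussian zero-one law and $\mathbb EM(1)=1$, it is null.

**Convergence.** Transfer $g$ to the torus by
$$\tilde g\big(\gamma_t+\sqrt h\,v\,\nu_t/|\nu_t|^2\big)=g(t,v),\tag{18}$$
with $\tilde g=0$ away from $\gamma$. The area element is $(1+o(1))\sqrt h\,dt\,dv$. Put
$$g_N=(N\rho\sqrt h)^{-1/2}\tilde g=h\sqrt{\theta_N/\rho}\;\tilde g,\qquad\mathcal E_N(g)=e^{-N\int g_N\rho}\prod_y(1+g_N(y)),$$
where the product is over the sample on the torus. This is the likelihood ratio for the intensity $N\rho(1+g_N)$. By the Laplace functional of the Poisson process, the variables $\mathcal E_N(g)$ converge jointly in law to the $\mathcal E(g)$, together with their second moments.

Apply Lemma 6(3). The extra term is bounded by $Ch\sum\langle z_i\rangle^2$, which has bounded exponential moments. By (9), it differs from $\Lambda_g(Y)$ by $o(1)$ in probability. Lemma 7 then gives
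$$\mathbb E[M_N(\Phi)\mathcal E_N(g)]\to\mathcal G_\theta(\Phi e^{\Lambda_g}).$$
Combining this with (16) and (17), for every finite linear combination,
$$\Big\|M_N(\Phi)-\sum_jc_j\mathcal E_N(g_j)\Big\|_2\to\Big\|M(\Phi)-\sum_jc_j\mathcal E(g_j)\Big\|_2.$$
The $\mathcal E(g)$ span a dense subspace of $L^2(\xi)$, so the right side can be made arbitrarily small. This proves joint convergence in law for any finite family of $\Phi$. The mean measures converge, which gives tightness. Hence $M_N\Rightarrow M$, and we may normalize because $M(1)>0$.

**Non-Gaussian marginals.** Fix $t\in(0,T]$ and a nonzero $G\in C_c^\infty(\mathbb R)$. Since $\beta$ never vanishes, we can choose $g_j$ concentrating just before time $t$ such that $\Lambda_{g_j}\to G(V_t)$ boundedly.

Let $\mathcal H$ be the event that $V_t$ is Gaussian under $M/M(1)$. Decompose $\xi$ along $g_j$ and apply Fubini's theorem and (17). For almost every $\xi\in\mathcal H$, the variable $V_t$ is Gaussian under the normalization of $e^{s\Lambda_{g_j}}M$ for a set of $s$ of positive Lebesgue measure. Its cumulants are real analytic in $s$. Those of order at least three therefore vanish for all $s$.

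Take $s=1$ and let $j\to\infty$. Then the Gaussian law of $V_t$, reweighted by $e^G$, is again Gaussian. Since $G$ is nonzero and compactly supported, this is possible only for a point mass. But $\mathbb EM^{\otimes2}=e^L\mathcal G_\theta^{\otimes2}$ gives no mass to $\{V_t=V_t'\}$. Hence $\mathcal H$ is null. ∎

### A.7 Proof of part (c)

Sections A.1–A.3 remain valid for $\theta=\infty$. Fix a nonnegative $g\in C_c^\infty((0,T)\times\mathbb R)$, and define $\tilde g$ by (18) around the chosen centre $\gamma^N$.

Add to the sample an independent Poisson process of intensity $N\rho h\tilde g$. The likelihood ratio of the enlarged sample has second moment
$$\exp\Big(Nh^2\int\tilde g^2\rho\Big)=\exp(O(1/\theta_N))\to1.$$
So the laws of the two samples are $o(1)$ apart in total variation. In particular, both samples satisfy $\Omega$ with probability tending to one. We show that the added points nevertheless tilt the bridge by the bounded functional
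$$\Lambda_N(u)=h\sum_i\bar a_{ih}\,\tilde g(u_i).$$

Let $\mathcal A'$ consist of the paths in $\mathcal A$ with
$$\Big|h\sum_ia(u_i,z_i)\tilde g(u_i)-\Lambda_N(u)\Big|\le\sqrt{\delta_N}.$$
Replacing $a(u_i,z_i)$ by $a(\gamma_i,z_i)$ costs at most $C\delta_Nh\sum\langle z_i\rangle^C$. What remains is a martingale under $\mathbf P$, by (9). After truncating the steps at $\ell$, the Hoeffding and Azuma inequalities give $\mathbf P(\mathcal A\setminus\mathcal A')\le e^{-n/\ell^C}$. By (8), Lemma 5 and Hölder's inequality, on $\Omega$,
$$\hat Q(\mathcal A\setminus\mathcal A')\le C\exp\big(O_\prec(n(h+k^{-1/2}))-cn/\ell^C\big)\to0.$$
Let $\mathsf Q$ and $\mathsf Q'$ be the hidden bridges of the original and enlarged samples, conditioned on $\mathcal A'$.

Fix the original sample in $\Omega$ and a path $u\in\mathcal A'$. Let $\Delta(u)$ be the change in the logarithm of its weight. Let $m_u$ count the added points in the cubes $u_i+h\mathfrak B$. This variable is Poisson with mean $\prec nkh\prec k$. By (iii), each added point lies in $\prec1$ cubes. When the enlarged sample satisfies $\Omega$, Lemma 3 and Cauchy's estimate for the second derivative give
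$$\Delta(u)=k^{-1}\sum_{y\text{ added}}\sum_i(1_{\mathfrak B}f)\Big(u_i,z_i,\frac{y-u_i}h\Big)+O_\prec\Big((h+k^{-1/2})\frac{m_u}k\Big)+o(1).$$

The first term is a Poisson sum with jumps $\prec1/k$ and total rate $\prec k$. By (7) and the definition of $\mathcal A'$, its mean is $\Lambda_N(u)+o(1)$. Every fixed exponential moment of its centred version is $\exp(O_\prec(1/k))$. Every fixed exponential moment of the error bound also tends to one.

Hence $e^{\Delta(u)}-e^{\Lambda_N(u)}\to0$ in $L^1$ over the added points, on the event that the enlarged sample satisfies $\Omega$. The convergence is uniform in $u$ and in the original sample. Integrating against $\mathsf Q$ gives
$$\mathsf Q'(\Lambda_N)-\frac{\mathsf Q(\Lambda_Ne^{\Lambda_N})}{\mathsf Q(e^{\Lambda_N})}\to0\quad\text{in probability}.$$

Since the two samples are close in total variation, $\mathbb E\mathsf Q'(\Lambda_N)-\mathbb E\mathsf Q(\Lambda_N)\to0$. On the other hand, the $s$-derivative of the mean of $\Lambda_N$ under the tilt $e^{s\Lambda_N}$ is its variance under that tilt. As $\Lambda_N$ is bounded,
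$$\frac{\mathsf Q(\Lambda_Ne^{\Lambda_N})}{\mathsf Q(e^{\Lambda_N})}-\mathsf Q(\Lambda_N)\ge c\operatorname{Var}_{\mathsf Q}\Lambda_N.$$
Therefore $\operatorname{Var}_{\mathsf Q}\Lambda_N\to0$ in probability.

Along a subsequence on which the rescaled bridge laws converge, their mean measures are tight. On compact sets of rescaled paths, $\Lambda_N$ converges uniformly to $\int\bar a_t\,g(t,V_t)\,dt$. This functional thus has variance zero under the limit, almost surely. By (9), $\bar a$ never vanishes, so countably many such functionals determine $V$. This proves (c).

The final assertion of Theorem 2 follows by passing to subsequences along which $\theta_N$ converges in $[0,\infty]$. ∎
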